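# On the Instance-Optimal Nash Regret of Zero-Sum Matrix Games under Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A row player repeatedly plays an unknown $n\times m$ zero-sum game $A$ against an adversary. After each round it sees the adversary's column and a noisy copy of $A$. Its Nash regret is the amount by which its total reward over $T$ rounds falls short of $T$ times the value of the game. The best known instance-dependent bounds are of order $\log^2T$, with constants that are unspecified or factorial in the size of the equilibrium support. They have no matching lower bound.

We first identify what makes a game hard. Let $L_A(\epsilon)$ be the largest amount by which the payoff of an $\epsilon$-well-supported equilibrium falls below the value, and let $H_A(T)=\max_{\epsilon\ge T^{-1/2}}L_A(\epsilon)/\epsilon^2$. For every game with entries in $[-\frac12,\frac12]$ and every horizon, we prove that $H_A(T)$ equals the local minimax Nash regret up to absolute constants. This is the regret of the best learner that is told the game is either $A$ or its hardest alternative.

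We then give one parameter-free algorithm whose Nash regret is $O\big((1+H_A(T))\log^3T\,\log(nmT)\big)$ on every game. It is thus instance-optimal at every horizon up to logarithmic factors, with no uniqueness assumption and no polynomial loss in the dimensions. Its regret is also $O(\kappa_A\log(nm\kappa_A)\log T)$, where $\kappa_A$ is a condition number that is finite for every game. The product $\kappa_A\log T$ cannot be improved.

## 1 Introduction

This paper concerns a repeated zero-sum game whose payoffs must be learned during play. Think of an inspector who chooses a site to visit each day while a violator chooses where to operate. Field reports give the inspector noisy information about the worth of each pair of choices, but the violator may know these numbers exactly. The inspector would like to earn as much as it could have guaranteed with the same knowledge.

With a single column, the difficulty of this task is described by the gaps between the rows. In a general game the picture is less clear. Equilibria may be mixed, non-unique or sensitive to small changes in the payoffs, and only some kinds of sensitivity cost reward. We find one quantity that measures this cost in every game, and an algorithm that adapts to it.

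### 1.1 Problem Setting

Let $\Delta_n$ be the probability simplex in $\mathbb R^n$ and $e_j$ the $j$-th unit vector. Write $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix, and $\operatorname{osc}(v)=\max_iv_i-\min_iv_i$. For $A\in[-1,1]^{n\times m}$, define
$$V_A^*=\max_{x\in\Delta_n}\min_{y\in\Delta_m}x^\top Ay,\qquad \operatorname{gap}(x)=V_A^*-\min_jx^\top Ae_j,\qquad X^*=\{x\in\Delta_n:\operatorname{gap}(x)=0\}.$$
The distance $\operatorname{dist}$ is measured in $\ell_1$, and $C$ denotes absolute constants.

We use the full information model of Maiti, Jamieson and Ratliff [15]. In round $t$ the row player chooses $x_t\in\Delta_n$. The column player knows $A$, $x_t$ and the entire past. It chooses $y_t\in\Delta_m$ and draws $j_t\sim y_t$. An independent matrix $\mathbf A_t\in[-1,1]^{n\times m}$ is then drawn from a fixed law with mean $A$, and the row player observes $j_t$ and $\mathbf A_t$. The *Nash regret* and *external regret* of an algorithm are
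$$R^N(A,T)=\sup\,\mathbb E\sum_{t=1}^T\big(V_A^*-x_t^\top Ay_t\big),\qquad R^E(A,T)=\sup\,\mathbb E\max_{x\in\Delta_n}\sum_{t=1}^T(x-x_t)^\top Ay_t,$$
where the suprema range over column players and noise laws. We have $0\le R^N\le R^E$. Replacing $y_t$ by $e_{j_t}$ does not change $R^N$.

For a game with a unique equilibrium of support size $k$, the main theorem of [15] gives
$$R^N(A,T)=O\left(\frac{k^2\,k!\,\log(nmT)}{\min\{1,\Delta_{\min}\}\min\{1,\Delta_g\}}+\frac{k^2\,k!\,\log^2(nmT)}{|D|}\right).\tag{1}$$
Here $\Delta_g$ is the smallest loss from deviating to an action outside the equilibrium support. The parameters $D$ and $\Delta_{\min}$ come from determinants and are recalled in Appendix C.5. That paper asks for instance-dependent lower bounds and for a better dependence on $k$. Both requests are part of one question:

> *How much Nash regret does a given game force at a given horizon, and can a single algorithm come close to this amount on all games?*

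### 1.2 Our Contributions

A pair $(x,y)$ is an *$\epsilon$-well-supported equilibrium* of $A$ if
$$x_i>0\ \Rightarrow\ (Ay)_i\ge\max_{i'}(Ay)_{i'}-\epsilon,\qquad y_j>0\ \Rightarrow\ (A^\top x)_j\le\min_{j'}(A^\top x)_{j'}+\epsilon .$$
Let $\mathcal W_A(\epsilon)$ be the set of these pairs. We define the *shortfall* and the *hardness* of $A$ by
$$L_A(\epsilon)=\max_{(x,y)\in\mathcal W_A(\epsilon)}\big(V_A^*-x^\top Ay\big),\qquad H_A(T)=\max_{\epsilon\ge T^{-1/2}}\frac{L_A(\epsilon)}{\epsilon^2}.$$
The maxima are attained, because the defining conditions are closed in $(\epsilon,x,y)$ and hold for all pairs once $\epsilon\ge2$.

For example, a single column with positive gaps $\Delta^{(i)}$ has $H_A(T)=\max_i\min\{T\Delta^{(i)},1/\Delta^{(i)}\}$. Matching pennies with payoffs $\pm\gamma$ has $H_A(T)=\min\{T\gamma,1/(4\gamma)\}$.

We also let $\kappa_A$ be the least $\kappa\ge1$ such that, for all $\epsilon\ge0$,
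$$\operatorname{dist}(x,X^*)\le\kappa\epsilon\quad\text{whenever }(x,y)\in\mathcal W_A(\epsilon).\tag{2}$$
Lemma 3 shows that $H_A(T)\le\kappa_A/2<\infty$ for every game.

| Result | Feedback, with $j_t$ observed | Games | Order of Nash regret |
|---|---|---|---|
| [15] | Full | Unique equilibrium; others sketched | Bound (1) |
| [22] | Bandit | All | $C(A)\log^2T$, with $C(A)$ unspecified |
| Theorem 5(a) | Full | All | $(1+H_A(T))\log^3T\log(nmT)$ |
| Theorem 1, lower bound | Full | Each $A\in[-\frac12,\frac12]^{n\times m}$ or a neighbor | $H_A(T)$ |
| Theorem 5(b) | Full | All | $\kappa_A\log(nm\kappa_A)\log T$ |
| Theorem 3, lower bound | Full | Some game with $\kappa_A\le\kappa$ | $\kappa\log(1+T/\kappa^2)$ |

*Table 1: Instance-dependent Nash regret against an adversary.*

- In Sections 2.1 and 2.2, we determine the local minimax Nash regret up to absolute constants. To our knowledge, this is the first lower bound in this model that applies game by game to all algorithms.
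- In Section 2.3, we show that an algorithm for all games must lose a factor $\log T$ against this benchmark.
- In Sections 3.1–3.3, we give an algorithm that loses only logarithmic factors. It also has $O(\log T)$ Nash regret on every fixed game, and $O(\sqrt{T\log(nmT)})$ external regret.
- In Section 3.4, we show that our guarantee is never worse than (1) by more than a constant factor, and can be exponentially better in $k$.

### 1.3 Related Work

**Nash regret.** O'Donoghue, Lattimore and Osband [20] proved $\tilde O(\sqrt{nmT})$ Nash regret under bandit feedback. The closest work to ours is [15]. We keep its idea of running an online learner near an estimated equilibrium over epochs of doubling length. Zhang [22] obtained $C(A)\log^2T$ for all games under bandit feedback, which is weaker feedback than ours. That analysis uses surplus reward to pay for estimation error, and ours uses surplus in a related way. Ito et al. [12] obtained logarithmic regret against the pure maximin value, with a lower bound for hidden opponent actions. Instance-dependent bounds are also known for self-play [13] and for sample complexity [16].

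**Local minimax theory and perturbed games.** We take the hardest-alternative benchmark from statistics and stochastic optimization [5, 23]. The adversary in our lower bounds uses the non-revealing play of Aumann and Maschler [2]. Jensen gaps also describe minimax external regret [1]. Well-supported equilibria come from the complexity literature [8], and their relation to perturbed games is known; see [3].

**Comparator-adaptive learning.** Our subroutine is assembled from known parts: Cover's backward induction [6], the potential of McMahan and Orabona [17], and the constraint reduction of Cutkosky and Orabona [7]. Keeping the regret against one distinguished strategy constant goes back to [9], and was applied to minimax play in [19]. Our update between epochs is a proximal step in the spirit of [21]. The new elements are the hardness measure, its lower bound, the choice and analysis of this proximal step, and the error bound of Lemma 2.

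## 2 Hardness of a matrix game and impossibility results

The results in this section rest on one observation. Draw the game from a prior, and let the column player use a minimax strategy of the posterior mean matrix. Its actions then reveal nothing new, and the row player earns at most the value of the mean matrix. The benchmark, however, is the mean of the value. Nash regret therefore accumulates wherever $A\mapsto V_A^*$ fails to be concave.

### 2.1 A lower bound for every game

No lower bound can hold at $A$ alone, since an algorithm may always play a point of $X^*$. One alternative game is enough to obtain a bound.

**Theorem 1.** *Let $A\in[-\frac12,\frac12]^{n\times m}$ and suppose $H_A(T)\ge5$. There is a matrix $B$ with $\|B-A\|_\infty\le2/H_A(T)$ such that every algorithm satisfies*
$$\max\{R^N(A,T),R^N(B,T)\}\ge2^{-14}H_A(T).$$

A well-supported pair $(x,y)$ is an exact equilibrium of $A+u\mathbf 1^\top+\mathbf 1w^\top$ for small vectors $u,w$. We double only the row perturbation, and take $B=A+2u\mathbf 1^\top+\mathbf 1w^\top$. The value at the midpoint of $A$ and $B$ then lies below the average of their values by at least $(V_A^*-x^\top Ay)/2$. At the scale that defines $H_A(T)$, this dip is wide enough to hold the posterior for order $\epsilon^{-2}$ rounds. The proof is in Appendix B.1.

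### 2.2 The local minimax regret

Define the *local minimax Nash regret* by
$$\mathfrak R(A,T)=\sup_{B\in[-1,1]^{n\times m}}\ \inf_{\text{algorithms}}\ \max\{R^N(A,T),R^N(B,T)\}.$$
The algorithm here may depend on $A$, $B$ and $T$. The next theorem, proved in Appendix B.2, shows that the alternative in Theorem 1 is essentially the hardest one.

**Theorem 2.** *For every $A\in[-\frac12,\frac12]^{n\times m}$ and every $T\ge1$,*
$$2^{-14}\big(H_A(T)-5\big)\le\mathfrak R(A,T)\le300\big(H_A(T)+1\big).$$

### 2.3 Impossibility of adapting without a logarithmic factor

A learner that faces a continuum of games pays at every scale of accuracy. The next theorem, proved in Appendix B.3, makes this precise.

**Theorem 3.** *For every $\kappa\ge16$, every $T$ and every algorithm, there is a game $A\in[-\frac12,\frac12]^{2\times2}$ with $\kappa_A\le\kappa$, and hence $H_A(T)\le\kappa/2$, such that*
$$R^N(A,T)\ge\frac{\kappa}{88}\log\Big(1+\frac{8T}{\kappa^2}\Big).$$

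## 3 Algorithm for Instance-Optimal Nash Regret under Full Information Feedback in $n\times m$ Matrix Games

The algorithm runs in epochs of lengths $\tau=1,2,4,\dots$ and has two parts.

*Within an epoch*, it runs an online learner around an anchor $c\in\Delta_n$. The regret of this learner against a strategy $z$ is roughly $\sqrt\tau\,\|z-c\|_1$.

*Between epochs*, it moves the anchor using the empirical game and the opponent's empirical frequencies. The new anchor may be far from every good strategy. We show that this can happen only if the preceding epoch earned enough surplus to pay for it. No support identification is needed.

Both parts use the conjugate pair
$$p(a)=\frac{e^{a^2/4}-1}{N},\qquad\psi(r)=\sup_{a\ge0}\{ar-p(a)\}\quad(r\ge0),\qquad N=nm.$$
The function $\psi$ is nearly linear: Lemma 4 gives $\psi(r)\le2r\sqrt{\log(3+Nr)}$.

### 3.1 Subroutine for one epoch

Let $\sigma_1,\dots,\sigma_\tau$ be independent uniform signs. For $G\in\mathbb R$ and $0\le s\le\tau$, put
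$$\Phi_s(G)=\mathbb E\,p\big((G+\sigma_{s+1}+\dots+\sigma_\tau)/\sqrt\tau\big).$$

> **Algorithm 1: Subroutine with anchor $c$ and length $\tau$**
>
> Set $G_0=0\in\mathbb R^n$. For $s=1,\dots,\tau$:
> 1. Set $b_s(i)=\frac12\big[\Phi_s(G_{s-1}(i)+1)-\Phi_s(G_{s-1}(i)-1)\big]$ for each row $i$.
> 2. Play a point $x_s\in\Delta_n$ nearest to $c+b_s$ in $\ell_1$.
> 3. Let $\nu_s\in[-1,1]^n$ be a subgradient of $\operatorname{dist}(\cdot,\Delta_n)$ at $c+b_s$.
> 4. Observe $g_s=\mathbf A_se_{j_s}$ and set $G_s=G_{s-1}+(g_s-\nu_s)/2$.

The following guarantee is of a standard kind. We prove it in Appendix C.1 for completeness.

**Theorem 4.** *For all $g_1,\dots,g_\tau\in[-1,1]^n$, all $\tau'\le\tau$ and all $z\in\Delta_n$,*
$$\sum_{s=1}^{\tau'}\langle g_s,z-x_s\rangle\le2\psi\big(\sqrt\tau\|z-c\|_1\big)+1.$$

### 3.2 Moving the anchor

> **Algorithm 2: Proximal anchoring**
>
> Let $c$ be uniform. For $\tau=1,2,4,\dots$:
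> 1. Run Algorithm 1 with anchor $c$ and length $\tau$.
> 2. Let $\widehat A$ and $\bar y$ be the averages of $\mathbf A_t$ and $e_{j_t}$ over this epoch.
> 3. Compute a saddle point $(x^+,y^+)$ of the concave–convex problem
> $$\max_{x\in\Delta_n}\min_{y\in\Delta_m}\ \tau\,x^\top\widehat Ay-9\psi\big(\sqrt\tau\|x-c\|_1\big)+9\psi\big(\sqrt\tau\|y-\bar y\|_1\big).$$
> 4. Set $c\leftarrow x^+$.

We measure the cost of starting an epoch at $c$ by
$$P_\tau(c)=\min_{z\in\Delta_n}\Big\{\tau\operatorname{gap}(z)+10\,\psi\big(\sqrt\tau\|z-c\|_1\big)\Big\}.$$
Centering the column penalty at $\bar y$ ties the payoff of $(x^+,y^+)$ to the reward actually collected. This gives the following lemma, proved in Appendix C.2.

**Lemma 1.** *For each completed epoch there is a random variable $a\ge0$ such that $(x^+,y^+)\in\mathcal W_A(20a/\sqrt\tau)$ and the expected Nash regret of the epoch is at most*
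$$\mathbb E\Big[P_\tau(c)-\frac\tau2\big(x^{+\top}Ay^+-V_A^*\big)-p(a)\Big]+3.$$

It remains to pay for $P_{2\tau}(x^+)$ out of the surplus $x^{+\top}Ay^+-V_A^*$. The next lemma, proved in Appendix C.3, allows this. It is an error bound for all matrix games, and it involves neither a condition number nor the dimensions.

**Lemma 2.** *Let $(x,y)\in\mathcal W_A(\epsilon)$, let $\ell\ge1$ be an integer, and let $\eta\ge2\ell\epsilon>0$. There is $z\in\Delta_n$ with*
$$\operatorname{gap}(z)\le L_A(2\eta)+2^{-\ell}\epsilon,\qquad\|z-x\|_1\le\frac{4\ell}{\eta}\Big(x^\top Ay-V_A^*+L_A(2\eta)\Big).$$

### 3.3 Regret guarantee

Summing over epochs gives our main result, proved in Appendix C.4.

**Theorem 5.** *For every $A\in[-1,1]^{n\times m}$ and every $T\ge1$, Algorithm 2 satisfies all of the following.*

*(a) Its Nash regret is bounded by the hardness:*
$$R^N(A,T)\le C\,H_A(T)\log^3(2T)\log(2nmT)+C\log(2T).$$

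*(b) If $\kappa\ge1$ and $\epsilon_0\in(0,1]$ are such that (2) holds for all $\epsilon\le\epsilon_0$, then*
$$R^N(A,T)\le\frac{C\log(2nm/\epsilon_0)}{\epsilon_0}+C\kappa\log(2nm\kappa)\log(2T).$$
*In particular, $R^N(A,T)\le C\kappa_A\log(2nm\kappa_A)\log(2T)$.*

*(c) $R^N(A,T)\le R^E(A,T)\le C\sqrt{T\log(2nmT)}$.*

**Remark 1:** By Theorems 2 and 5(a), every $A\in[-\frac12,\frac12]^{n\times m}$ and every $T$ satisfy
$$R^N(A,T)\le C\big(1+\mathfrak R(A,T)\big)\log^3(2T)\log(2nmT).$$
Algorithm 2 knows only $n$ and $m$. Up to logarithms, it matches a learner that has only to decide between $A$ and its hardest alternative.

**Remark 2:** By Theorem 3, the bound in terms of $\kappa_A$ is optimal up to the factor $\log(2nm\kappa_A)$ over games with $\kappa_A\le\kappa$, once $\kappa\ge16$ and $T\ge\kappa^3$.

### 3.4 Games with a unique equilibrium

Suppose the equilibrium $(x^*,y^*)$ is unique. Its supports then have a common size $k$, and $\Delta_g>0$ [4]. Let $A_0$ be the $k\times k$ block of $A$ on these supports. Let $\omega$ be the smallest positive entry of $x^*$ and $y^*$, and put $\delta=\min\{\omega,\Delta_g\}$. Let $K\ge1$ be the least number such that
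$$\|d\|_1\le K\min\{\operatorname{osc}(A_0d),\operatorname{osc}(A_0^\top d)\}\quad\text{whenever }\mathbf 1^\top d=0.$$

**Corollary 1.** *Algorithm 2 satisfies*
$$R^N(A,T)\le C\,\frac K\delta\log\frac{2nmK}{\delta}+CK\log(2nmK)\log(2T).$$
*In particular, it satisfies (1) for all $T\ge2$.*

The proof is in Appendix C.5.

**Remark 3:** The experiments in [15] use $k\times k$ diagonal games with diagonal entries in $[0.4,0.6]$. There $K\le5k/2$ and $\delta\ge2/(3k)$, so our bound is $O(k^2\log k+k\log k\log T)$. The expression in (1) is at least $k!\log^2T$ on these games.

**Remark 4:** The gap $\Delta_g$ need not affect the regret at all. Append the column $(\Delta,\Delta)^\top$, with $0<\Delta\le1$, to matching pennies with payoffs $\pm1$. Then (1) diverges as $\Delta\to0$. However, $\operatorname{gap}(x)=\|x-x^*\|_1$, so $\kappa_A\le2$ by Lemma 3. Theorem 5(b) gives $O(\log T)$ uniformly in $\Delta$.

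## 4 Conclusion & Future Works

Under noisy full information, the shortfall of well-supported equilibria determines the local minimax Nash regret up to constants. One algorithm attains it on all games up to logarithms.

Three questions remain. First, the price of adapting to the game lies between $\log T$ and $\log^3T\log(nmT)$, and we have not determined it exactly. Second, Theorem 1 uses noise that is correlated across entries, as the model allows. If the entries are promised to be independent, some large games may be easier. Third, our upper bounds do not cover bandit feedback. There the accuracy of an entry depends on how often it is played, so a different hardness measure may be needed.

# Appendix

Throughout the appendix, $V=V_A^*$ and $H=H_A(T)$.

## A Technical results

**Lemma 3.**

*(i) If $(x,y)\in\mathcal W_A(\epsilon)$, there are $u\in[0,\epsilon]^n$ and $w\in[-\epsilon,0]^m$ such that*
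$$x\in\arg\max_{z\in\Delta_n}\langle z,Ay+u\rangle,\qquad y\in\arg\min_{q\in\Delta_m}\langle A^\top x+w,q\rangle.\tag{3}$$
*Conversely, if (3) holds with $\operatorname{osc}(u),\operatorname{osc}(w)\le\epsilon$, then $(x,y)\in\mathcal W_A(\epsilon)$.*

*(ii) If $(x,y)\in\mathcal W_A(\epsilon)$, then $(z-x)^\top Ay\le\frac\epsilon2\|z-x\|_1$ for all $z\in\Delta_n$. Moreover,*
$$V-x^\top Ay\le\tfrac\epsilon2\operatorname{dist}(x,X^*)\le\epsilon,\qquad\operatorname{gap}(x)\le2\epsilon.$$

*(iii) $L_A$ is nondecreasing, $0\le L_A(\epsilon)\le\epsilon$, and $H\le\kappa_A/2<\infty$.*

*Proof.* (i) Let $v_i=\max_{i'}(Ay)_{i'}-(Ay)_i$. Take $u_i=\min\{\epsilon,v_i\}$ and $w_j=-\min\{\epsilon,(A^\top x)_j-\min_{j'}(A^\top x)_{j'}\}$. For the converse, $x_i>0$ implies $(Ay)_i\ge(Ay)_{i'}+u_{i'}-u_i$ for all $i'$. The columns are symmetric.

(ii) Since $v\ge0$, and $v_i\le\epsilon$ on the support of $x$,
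$$(z-x)^\top Ay=\langle x-z,v\rangle\le\epsilon\sum_i(x_i-z_i)_+=\tfrac\epsilon2\|z-x\|_1.$$
Apply this to the nearest $z\in X^*$, for which $z^\top Ay\ge V$. The bound on the gap follows from $\min_jx^\top Ae_j\ge x^\top Ay-\epsilon$.

(iii) The sets $\mathcal W_A(\epsilon)$ are nested and contain the exact equilibria. Together with (ii), this gives everything except finiteness. Hoffman's theorem [11] states that the distance to the solution set of a feasible finite linear system is at most a constant times the largest violation. Applied to $X^*$, it gives $\operatorname{dist}(x,X^*)\le c_A\operatorname{gap}(x)\le2c_A\epsilon$ for some finite $c_A$. ∎

**Lemma 4.** *The function $\psi$ is convex, nondecreasing and differentiable, with $\psi(0)=0$. For $a,r\ge0$:*

*(i) $ar\le p(a)+\psi(r)$ and $p(\psi'(r))\le\psi(r)$.*

*(ii) $\psi(r)\le2r\sqrt{\log(3+Nr)}$.*

*(iii) $Ma^2-p(a)\le4M\log(4MN)$ for every $M\ge1$.*

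*(iv) If $\mathbb Ee^{\theta Z}\le e^{\theta^2/2}$ for all real $\theta$, then $\mathbb Ep(Z)\le1/(2N)$.*

*Proof.* The supremum defining $\psi(r)$ is attained at the unique $a_r\ge0$ with $r=p'(a_r)=a_re^{a_r^2/4}/(2N)$. Hence $\psi'(r)=a_r$, which gives the opening claims.

The first part of (i) is the definition of $\psi$. The power series of $p$ shows that $ap'(a)\ge2p(a)$, so $\psi(r)=a_rp'(a_r)-p(a_r)\ge p(a_r)$.

For (ii), use $\psi(r)\le ra_r$ and note that either $a_r\le2$ or $e^{a_r^2/4}\le Nr$. In (iii), the left side is largest when $e^{a^2/4}=4MN$. For (iv), let $g$ be an independent standard Gaussian. Then $\mathbb Ee^{Z^2/4}=\mathbb Ee^{gZ/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2<3/2$. ∎

By Hoeffding's lemma, (iv) applies to $\tau^{-1/2}$ times a sum of $\tau$ martingale differences, each with conditional range of length at most $2$.

**Lemma 5.** *Fix a matrix $E$ and a number $\theta>0$. Suppose that, for each $s\in[0,1]$, every equilibrium of $A+sE$ lies in $\mathcal W_A(s\theta)$. Put*
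$$\phi(s)=V^*_{A+sE},\qquad J(s)=(1-s)\phi(0)+s\phi(1)-\phi(s).$$
*Then for $0<s\le s'\le1$,*
$$\frac{J(s)}s-\frac{J(s')}{s'}\le\int_s^{s'}\frac{L_A(r\theta)}{r^2}\,dr.$$

*Proof.* The function $\phi$ is Lipschitz. Let $r\in(0,1)$ be a point where it is differentiable. We need one direction of Mills' formula for marginal values [18], which we derive.

Let $y$ be minimax for $A+rE$, and let $x_h$ be maximin for $A+(r+h)E$. Then
$$\phi(r+h)\le x_h^\top(A+(r+h)E)y\le\phi(r)+h\,x_h^\top Ey.$$
Any limit point $x$ of $x_h$ as $h\downarrow0$ is maximin for $A+rE$. So $(x,y)$ is an equilibrium of that game, and $\phi'(r)\le x^\top Ey$. The function $f(r)=(\phi(r)-V)/r$ therefore satisfies
$$r^2f'(r)=r\phi'(r)-\phi(r)+V\le V-x^\top Ay\le L_A(r\theta).$$
Integrate, and use $J(s)/s=f(1)-f(s)$. ∎

## B Proofs of the hardness results

### B.1 Lower bound for every game (Proof of Theorem 1)

Choose $\epsilon\ge T^{-1/2}$ and $(x,y)\in\mathcal W_A(\epsilon)$ with $L:=V-x^\top Ay=H\epsilon^2$. Since $L\le\epsilon$, we have $\epsilon\le1/H\le1/5$. Take $u,w$ from Lemma 3(i), and set
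$$E=2u\mathbf 1^\top+\mathbf 1w^\top,\qquad B=A+E.$$
Then $\|E\|_\infty\le2\epsilon\le2/H$. By the converse in Lemma 3(i), Lemma 5 applies with $\theta=2\epsilon$.

**The value has a wide dip.** Use $x$ as the row strategy in $A+E$, and $y$ as the column strategy in $A+E/2$. By (3),
$$\phi(1)\ge x^\top Ay+2u^\top x+w^\top y,\qquad\phi(\tfrac12)\le x^\top Ay+u^\top x+\tfrac12w^\top y.$$
Hence $J(\frac12)\ge L/2$. For $r\ge\frac12$ we have $2r\epsilon\ge T^{-1/2}$, and so $L_A(2r\epsilon)\le4r^2L$. Lemma 5 gives $J(s)/s\ge L-4L(s-\frac12)$ for $s\ge\frac12$. Therefore
$$J(s)\ge L/4\qquad\text{for all }s\in I:=[\tfrac12,\tfrac58].\tag{4}$$

**The posterior moves slowly.** Let the true game be $B$ with probability $s_0=9/16$, and $A$ otherwise. Set
$$\mathbf A_t=A+\Big(\frac12+\frac{\xi_t}{8\epsilon}\Big)E,$$
where the $\xi_t\in\{-1,1\}$ are i.i.d. with mean $-4\epsilon$ under $A$ and $4\epsilon$ under $B$. The mean of $\mathbf A_t$ is the true game. Its entries are at most $\frac12+\epsilon+\frac14\le1$ in absolute value.

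Let $s_t$ be the posterior probability of $B$ given $\xi_1,\dots,\xi_t$. This is a martingale. When $s_{t-1}=s$, the outcome $\xi_t$ has probability $(1+4\epsilon\xi_t(2s-1))/2$. Bayes' rule gives
$$s_t-s=\frac{8\epsilon\xi_ts(1-s)}{1+4\epsilon\xi_t(2s-1)},\qquad\mathbb E\big[(s_t-s)^2\mid s_{t-1}=s\big]=\frac{64\epsilon^2s^2(1-s)^2}{1-16\epsilon^2(2s-1)^2}\le4\epsilon^2,$$
where we used that the last denominator is at least $4s(1-s)$.

Let $\mathcal E_t$ be the event that $s_0,\dots,s_{t-1}\in I$. Kolmogorov's maximal inequality for martingales gives $\mathbb P(\mathcal E_t^c)\le1024(t-1)\epsilon^2$. Thus $\mathbb P(\mathcal E_t)\ge\frac12$ for all $t\le t_0:=\lceil1/(2048\epsilon^2)\rceil$. Note that $t_0\le T$.

**The adversary.** On $\mathcal E_t$, the column player uses a minimax strategy of $A+s_{t-1}E$. Otherwise it uses a minimax strategy of the true game, so that the regret of the round is nonnegative.

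On $\mathcal E_t$, the history and $(x_t,y_t)$ are functions of $\xi_1,\dots,\xi_{t-1}$ and of randomness independent of the game and the noise. Conditionally on these, the true value has mean $(1-s_{t-1})\phi(0)+s_{t-1}\phi(1)$. The reward has mean $x_t^\top(A+s_{t-1}E)y_t\le\phi(s_{t-1})$. By (4), the conditional regret is at least $L/4$.

The prior average of the total regret is therefore at least $t_0L/8\ge2^{-14}H$. One of the two games has at least this regret. ∎

### B.2 The local minimax regret (Proof of Theorem 2)

The lower bound follows from Theorem 1 and $\mathfrak R\ge0$.

For the upper bound, the case $B=A$ is trivial. Otherwise put $E=B-A$, and choose an entry $(i,j)$ with $|E_{ij}|=\epsilon:=\|E\|_\infty\le2$. An equilibrium $(x,y)$ of $A+sE$ satisfies (3) with $u=sEy$ and $w=sE^\top x$. So Lemma 5 applies with $\theta=2\epsilon$. Monotonicity gives $L_A(\eta)\le H(\eta^2+1/T)$ for all $\eta\ge0$. Taking $s'=1$ in Lemma 5, we obtain
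$$J(s)\le4H\epsilon^2s(1-s)+H/T.\tag{5}$$

We weight each candidate by its fit to the data and by the regret we would have suffered on it. This is reminiscent of reward-biased estimation [14]. Let $\alpha=1/(400(1+H))$. For $M\in\{A,B\}$, define
$$f_t(M)=\alpha\big(V_M^*-x_t^\top Me_{j_t}\big)-\tfrac1{50}\big([\mathbf A_t]_{ij}-M_{ij}\big)^2,\qquad F_t(M)=\sum_{r\le t}f_r(M).$$
In round $t$, play a maximin strategy of $A+sE$, where
$$s=\frac{e^{F_{t-1}(B)}}{e^{F_{t-1}(A)}+e^{F_{t-1}(B)}}.$$

Let $M^*$ be the true game, and consider the potential
$$\Psi_t=\log\big(e^{F_t(A)}+e^{F_t(B)}\big)+\tfrac1{50}\sum_{r\le t}\big([\mathbf A_r]_{ij}-M^*_{ij}\big)^2.$$
We have $|f_t(A)-f_t(B)|\le2\alpha\epsilon+4\epsilon/50\le\epsilon/10$. Apply $e^v\le1+v+v^2$, valid for $|v|\le1$, to the deviations of $f_t$ from its weighted mean. This yields
$$\Psi_t-\Psi_{t-1}\le(1-s)f_t(A)+sf_t(B)+\tfrac1{50}\big([\mathbf A_t]_{ij}-M^*_{ij}\big)^2+\frac{s(1-s)\epsilon^2}{100}.$$

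By the choice of $x_t$, the regret terms on the right contribute at most $\alpha J(s)$. The wrong candidate has weight at least $s(1-s)$, and its expected squared error exceeds that of $M^*$ by $\epsilon^2$. By (5), the conditional expectation of the increment is at most
$$s(1-s)\epsilon^2\Big(4\alpha H-\frac1{50}+\frac1{100}\Big)+\frac{\alpha H}T\le\frac{\alpha H}T.$$
Finally, $\Psi_0=\log2$ and $\Psi_T\ge\alpha\sum_t(V^*_{M^*}-x_t^\top M^*e_{j_t})$. Hence $R^N(M^*,T)\le\alpha^{-1}\log2+H\le300(1+H)$. ∎

### B.3 The logarithmic factor is necessary (Proof of Theorem 3)

Let $\gamma=4/\kappa\le1/4$, and define
$$A_\theta=\begin{bmatrix}\gamma&-\gamma+2\theta\\-\gamma-2\theta&\gamma\end{bmatrix}.$$
For $x=(\frac{1+a}2,\frac{1-a}2)$ and $y=(\frac{1+b}2,\frac{1-b}2)$, the payoff is $\gamma ab+\theta(a-b)$. Thus $x$ guarantees $\theta a-|\gamma a-\theta|$.

For $|\theta|\le\gamma/2$, the entries lie in $[-\frac12,\frac12]$. The maximin strategy has $a=\theta/\gamma$, the value is $\theta^2/\gamma$, and $\operatorname{gap}(x)\ge\frac\gamma2\|x-x^*\|_1$. Lemma 3(ii) gives $\kappa_{A_\theta}\le4/\gamma=\kappa$.

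Draw $\theta$ from the density $g(\theta)=\frac2\gamma\cos^2(\pi\theta/\gamma)$ on $[-\gamma/2,\gamma/2]$. Let $\mathbf A_t=A_{\xi_t/4}$, where the $\xi_t\in\{-1,1\}$ are i.i.d. with mean $4\theta$. In round $t+1$, the column player uses a minimax strategy of $A_{\bar\theta_t}$, where $\bar\theta_t=\mathbb E[\theta\mid\xi_1,\dots,\xi_t]$. As in Appendix B.1, the expected regret of this round is at least
$$\mathbb E[\theta^2-\bar\theta_t^2]/\gamma=\mathbb E(\theta-\bar\theta_t)^2/\gamma.$$

We use the van Trees inequality [10]. Suppose a smooth prior density $g$ vanishes at the ends of its interval, and the data have a smooth likelihood with Fisher information at most $\mathcal I$. Then every estimator has mean squared error at least $1/(\mathcal I+\int g'^2/g)$.

Here $\int g'^2/g=4\pi^2/\gamma^2\le40/\gamma^2$. Each $\xi_t$ has Fisher information $16/(1-16\theta^2)\le22$. The prior average of the regret is therefore at least
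$$\frac1\gamma\sum_{t=0}^{T-1}\frac1{22t+40/\gamma^2}\ge\frac1{22\gamma}\log\Big(1+\frac{22T\gamma^2}{40}\Big)\ge\frac\kappa{88}\log\Big(1+\frac{8T}{\kappa^2}\Big).\qquad∎$$

## C Analysis of the algorithm

### C.1 The subroutine (Proof of Theorem 4)

Put $v_s=c+b_s$ and $h_s=(g_s-\nu_s)/2\in[-1,1]^n$. Since $z\in\Delta_n$, the subgradient inequality gives $\|v_s-x_s\|_1\le-\langle\nu_s,z-v_s\rangle$. Therefore
$$\langle g_s,z-x_s\rangle\le\langle g_s,z-v_s\rangle+\|v_s-x_s\|_1\le2\langle h_s,z-c-b_s\rangle.\tag{6}$$

Each $\Phi_s$ is convex, and $\Phi_{s-1}(G)=\frac12[\Phi_s(G+1)+\Phi_s(G-1)]$. Writing $h_s(i)$ as a convex combination of $\pm1$, we get
$$\Phi_s(G_s(i))\le\Phi_{s-1}(G_{s-1}(i))+h_s(i)b_s(i).$$
Jensen's inequality gives $\Phi_s(G)\ge p(G/\sqrt\tau)\ge0$. Lemma 4(iv) gives $n\Phi_0(0)\le\frac12$. Summing over $i$ and $s$,
$$\sum_{s\le\tau'}\langle h_s,b_s\rangle\ge p\big(\|G_{\tau'}\|_\infty/\sqrt\tau\big)-\tfrac12.$$
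The sum of (6) is thus at most
$$2\Big[\|G_{\tau'}\|_\infty\|z-c\|_1-p\big(\|G_{\tau'}\|_\infty/\sqrt\tau\big)\Big]+1\le2\psi\big(\sqrt\tau\|z-c\|_1\big)+1.\qquad∎$$

### C.2 One epoch (Proof of Lemma 1)

Index the rounds of the epoch by $s=1,\dots,\tau$. Let $\mathcal R=\sum_s(V-x_s^\top Ae_{j_s})$ and $S=\tau(x^{+\top}Ay^+-V)$. With $\zeta_s=(\mathbf A_s-A)e_{j_s}$, define the noise terms
$$\beta=\sqrt\tau\|\widehat A-A\|_\infty,\qquad\mu=\Big\|\sum_s\zeta_s\Big\|_\infty\Big/\sqrt\tau,\qquad Z=\sum_s\langle\zeta_s,x_s-c\rangle.$$
We have $\mathbb EZ=0$. Summing Lemma 4(iv) over at most $N$ coordinates gives $\mathbb Ep(\beta)\le\frac12$ and $\mathbb Ep(\mu)\le\frac12$. Also define
$$r=\sqrt\tau\|x^+-c\|_1,\qquad\rho=\sqrt\tau\|y^+-\bar y\|_1,\qquad a=\max\{\beta,\psi'(r),\psi'(\rho)\}.$$
By Lemma 4(i),
$$p(a)\le p(\beta)+\psi(r)+\psi(\rho).\tag{7}$$

**Step 1: The saddle point is well supported.** By first-order optimality, $x^+$ maximizes $\langle\cdot,\tau\widehat Ay^+-v\rangle$ over $\Delta_n$, for some subgradient $v$ of the row penalty at $x^+$. Every such subgradient has $\|v\|_\infty\le9\sqrt\tau\psi'(r)$. So the first condition of (3) holds with
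$$u=(\widehat A-A)y^+-v/\tau,\qquad\|u\|_\infty\le10a/\sqrt\tau.$$
The argument for $y^+$ is symmetric. Lemma 3(i) gives $(x^+,y^+)\in\mathcal W_A(20a/\sqrt\tau)$.

**Step 2: The subroutine competes with $x^+$.** Theorem 4 holds for all $z$ simultaneously, so we may take $z=x^+$. Since $Ae_{j_s}=g_s-\zeta_s$,
$$\sum_s\langle Ae_{j_s},x^+-x_s\rangle\le2\psi(r)+1+\mu r+Z.$$
Using $\mu r\le p(\mu)+\psi(r)$, we obtain
$$\mathcal R\le\tau(V-x^{+\top}A\bar y)+3\psi(r)+p(\mu)+1+Z.\tag{8}$$

**Step 3: Optimality of $y^+$.** Comparing $y^+$ with $\bar y$ gives $\tau x^{+\top}\widehat A(\bar y-y^+)\ge9\psi(\rho)$. Replacing $\widehat A$ by $A$ changes the left side by at most $\beta\rho\le p(\beta)+\psi(\rho)$. Hence
$$\tau(V-x^{+\top}A\bar y)\le-S-8\psi(\rho)+p(\beta).\tag{9}$$

**Step 4: Optimality of $x^+$.** Let $z$ attain $P_\tau(c)$, and put $d=\sqrt\tau\|z-c\|_1$. Comparing $x^+$ with $z$ gives
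$$\tau(x^+-z)^\top\widehat Ay^+\ge9\psi(r)-9\psi(d).$$
Replacing $\widehat A$ by $A$ changes the left side by at most $\beta(r+d)\le2p(\beta)+\psi(r)+\psi(d)$. Since $z^\top Ay^+\ge V-\operatorname{gap}(z)$,
$$S\ge8\psi(r)-P_\tau(c)-2p(\beta).\tag{10}$$

**Combining the steps.** Substitute (9) into (8), and apply (10) to half of $S$. This gives
$$\mathcal R\le\tfrac12P_\tau(c)-\tfrac12S-\psi(r)-8\psi(\rho)+2p(\beta)+p(\mu)+1+Z.$$
By (7) and $P_\tau\ge0$,
$$\mathcal R\le P_\tau(c)-\tfrac12S-p(a)+3p(\beta)+p(\mu)+1+Z.$$
Taking expectations proves the lemma. ∎

### C.3 The error bound (Proof of Lemma 2)

We shrink the column perturbation that supports $(x,y)$ by repeated halving, and track how far the row strategy must move.

Let $L=L_A(2\eta)$ and $\Sigma=x^\top Ay-V+L\ge0$. Take $w$ from Lemma 3(i), and shift it by a constant so that $w^\top y=0$. Then $\operatorname{osc}(w)\le\epsilon$ and $\min_q\langle A^\top x+w,q\rangle=x^\top Ay$. For $b\in(0,1]$, define
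$$\chi(b)=\max_{z\in\Delta_n}\min_{q\in\Delta_m}\big\{z^\top Aq+b\,w^\top q-\eta\|z-x\|_1\big\},\qquad h(b)=x^\top Ay-\chi(b).$$
The choice $z=x$ shows that $h(1)\le0$. Let $(z_b,q_b)$ be a saddle point, and put $r_b=\|z_b-x\|_1$.

The pair $(z_b,q_b)$ satisfies (3) with a row perturbation in $[-\eta,\eta]^n$ and column perturbation $bw$. It therefore lies in $\mathcal W_A(2\eta)$. Moreover, $q_b$ is within $b\epsilon$ of a best response to $z_b$. Consequently
$$z_b^\top Aq_b\ge V-L,\qquad\operatorname{gap}(z_b)\le L+b\epsilon.\tag{11}$$

Compare $q_b$ with $y$, and then apply Lemma 3(ii):
$$\chi(b)+\eta r_b=z_b^\top Aq_b+b\,w^\top q_b\le z_b^\top Ay\le x^\top Ay+\tfrac\epsilon2r_b.$$
Together with (11) and $\eta\ge2\ell\epsilon$, this chain gives
$$h(b)\ge\frac\eta2r_b,\qquad b\,w^\top q_b\le\Sigma+\frac\epsilon2r_b\le\Sigma+\frac{h(b)}{2\ell}.\tag{12}$$

For $b\le\frac12$, use $q_b$ as the column strategy in the problem defining $\chi(2b)$. The best response to it is still $z_b$, so $\chi(2b)\le\chi(b)+b\,w^\top q_b$. By (12),
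$$h(b)\le h(2b)+\Sigma+\frac{h(b)}{2\ell}.$$

Let $h^*=\max_{1\le i\le\ell}h(2^{-i})\ge0$. Sum the last inequality from $b=\frac12$ down to the maximizer, and use $h(1)\le0$. This gives $h^*\le\ell\Sigma+h^*/2$, so $h^*\le2\ell\Sigma$.

Take $z=z_b$ with $b=2^{-\ell}$. Then (12) gives $\|z-x\|_1\le4\ell\Sigma/\eta$, and (11) gives the bound on $\operatorname{gap}(z)$. ∎

### C.4 The regret guarantee (Proof of Theorem 5)

Define
$$Q_\tau=\sup\Big\{P_{2\tau}(x)+\frac\tau2(V-x^\top Ay)-p(a)\ :\ a\ge0,\ (x,y)\in\mathcal W_A(20a/\sqrt\tau)\Big\}.$$

Consider first the epoch containing round $T$, stopped at that round. Apply Theorem 4 with the $z$ attaining $P_\tau(c)$. This $z$ is determined before the epoch starts, so the noise terms have mean zero. The expected regret of this epoch is thus at most $\mathbb EP_\tau(c)+1$.

Apply Lemma 1 to all earlier epochs. Group the term $P_{2\tau}(x^+)$ of each epoch with the two subtracted terms of the preceding one. Since $P_1\le2$,
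$$R^N(A,T)\le3+\sum_\tau(Q_\tau+3),\tag{13}$$
where $\tau$ ranges over the powers of two with $2\tau\le T$.

Put $\lambda_\tau=\sqrt{\log(6N\tau)}$ and $\epsilon_\tau=40\lambda_\tau/\sqrt\tau$. The choice $z=x$ shows that $P_{2\tau}(x)\le2\tau\operatorname{gap}(x)$. So the first two terms in $Q_\tau$ add up to at most $5\tau$. For $a\ge2\lambda_\tau$ we have $p(a)\ge5\tau$. To prove a nonnegative upper bound on $Q_\tau$, we may therefore assume
$$20a/\sqrt\tau\le\epsilon_\tau,\quad\text{and in particular}\quad(x,y)\in\mathcal W_A(\epsilon_\tau).$$
Lemma 3(ii) now gives the crude bound
$$Q_\tau\le4\tau\epsilon_\tau+\tfrac12\tau\epsilon_\tau=180\lambda_\tau\sqrt\tau.\tag{14}$$

**Part (a).** Apply Lemma 2 with $\epsilon=\min\{\epsilon_\tau,2\}$, $\ell=\log_2(4\tau)$ and $\eta=6\ell\epsilon_\tau$. Write $L=L_A(2\eta)$ and $\Sigma=x^\top Ay-V+L$. The resulting $z$ satisfies $2\tau\operatorname{gap}(z)\le2\tau L+1$.

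Since $\|z-x\|_1\le2$ and $3+2N\sqrt{2\tau}\le6N\tau$, Lemma 4(ii) gives
$$10\psi\big(\sqrt{2\tau}\|z-x\|_1\big)\le20\sqrt{2\tau}\,\lambda_\tau\cdot\frac{4\ell\Sigma}\eta=\frac{\sqrt2}3\tau\Sigma\le\frac\tau2\Sigma.$$
The surplus $x^\top Ay-V$ now cancels in $Q_\tau$, leaving
$$Q_\tau\le\tfrac52\,\tau L_A\big(480\,\ell\lambda_\tau/\sqrt\tau\big)+1.$$
The argument of $L_A$ is at least $T^{-1/2}$, so $Q_\tau\le CH\ell^2\lambda_\tau^2+1$. The sum in (13) has at most $\log_2T$ terms, which proves (a).

**Part (b).** Suppose first that $\epsilon_\tau\le\epsilon_0$. Then $\operatorname{dist}(x,X^*)\le20\kappa a/\sqrt\tau$, and Lemma 3(ii) gives $\frac\tau2(V-x^\top Ay)\le100\kappa a^2$. Take $z$ to be the nearest point of $X^*$. By Lemma 4(ii) and the AM–GM inequality,
$$P_{2\tau}(x)\le10\psi(29\kappa a)\le290\kappa\big(a^2+\log(3+29N\kappa a)\big)\le580\kappa a^2+290\kappa\log(29N\kappa).$$
The last step uses $3+29N\kappa a\le29N\kappa(1+a^2)$. Lemma 4(iii) with $M=680\kappa$ now yields $Q_\tau\le C\kappa\log(2N\kappa)$.

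Suppose instead that $\epsilon_\tau>\epsilon_0$, that is, $\sqrt\tau<40\lambda_\tau/\epsilon_0$. Then
$$\lambda_\tau^2\le\log(9600N/\epsilon_0^2)+\log\lambda_\tau^2.$$
Since $\log v\le v/2$, this gives $\lambda_\tau^2\le2\log(9600N/\epsilon_0^2)$. Hence
$$\lambda_\tau\sqrt\tau\le40\lambda_\tau^2/\epsilon_0\le C\log(2N/\epsilon_0)/\epsilon_0.$$
The bounds (14) grow geometrically from one epoch to the next. Their sum over all such epochs is therefore also at most $C\log(2N/\epsilon_0)/\epsilon_0$.

Substituting both cases into (13) proves the first claim of (b). The second is the case $\epsilon_0=1$, $\kappa=\kappa_A$.

**Part (c).** With $g_t=\mathbf A_te_{j_t}$, every $z\in\Delta_n$ satisfies
$$\sum_t\langle Ay_t,z-x_t\rangle\le\sum_t\langle g_t,z-x_t\rangle+\Big\|\sum_t(Ay_t-g_t)\Big\|_\infty+\sum_t\langle g_t-Ay_t,x_t\rangle.$$
By Theorem 4 and Lemma 4(ii), an epoch of length $\tau$ contributes at most $8\lambda_\tau\sqrt\tau+1$ to the first sum. That sum is thus at most $C\sqrt{T\log(2NT)}$. The second term has expectation at most $\sqrt{2T\log(2n)}$, by the sub-Gaussian maximal inequality. The third has mean zero. ∎

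### C.5 Games with a unique equilibrium (Proof of Corollary 1)

**The parameters of (1).** In [15] the payoffs are first rescaled to $[0,1]$, which halves all payoff differences. Let $M$ be the $k\times k$ matrix whose last row is $\mathbf 1^\top$ and whose $i$-th row, for $i<k$, is half the difference between rows $1$ and $i+1$ of $A_0$. Then $|D|=|\det M|=2^{1-k}|\mathbf 1^\top\operatorname{adj}(A_0)\mathbf 1|$. The same construction from $A_0^\top$ gives the same number. The parameter $\Delta_{\min}$ is the smallest absolute numerator in Cramer's formulas for $x^*$ and $y^*$, so $\Delta_{\min}=|D|\omega$.

The matrix $M$ is invertible. Indeed, $Md=0$ means that $\mathbf 1^\top d=0$ and that $A_0d$ is a constant vector. Multiplying by $x^*$ shows that this constant is zero. Since $\Delta_g>0$, the strategy $y^*+td$ is then minimax for small $t$, and uniqueness forces $d=0$.

The entries of $M$ lie in $[-1,1]$. Hence $|D|\le k!$, and the cofactors are at most $(k-1)!$ in absolute value. If $\mathbf 1^\top d=0$, then $\|Md\|_\infty\le\operatorname{osc}(A_0d)$. Cramer's rule, applied for both $A_0$ and $A_0^\top$, gives the first inequality below. The second follows from $\delta\ge\omega\min\{1,\Delta_g\}$:
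$$K\le\frac{k\cdot k!}{|D|},\qquad\frac K\delta\le\frac{k\cdot k!}{\Delta_{\min}\min\{1,\Delta_g\}}.\tag{15}$$

**Verifying (2).** We show that (2) holds with $\kappa=K$ for all $\epsilon\le\epsilon_0:=\delta/(4K)$. Let $\mathcal I$ and $\mathcal J$ be the supports of $x^*$ and $y^*$. Let $(x,y)\in\mathcal W_A(\epsilon)$. With $u,w$ from Lemma 3(i), this pair is an equilibrium of $A'=A+u\mathbf 1^\top+\mathbf 1w^\top$.

Since $K<\infty$, the map $d\mapsto A_0^\top d$ is a bijection from $\{d:\mathbf 1^\top d=0\}$ to $\mathbb R^k$ modulo constant vectors. Choose $d$ so that $A_0^\top d+w_{\mathcal J}$ is constant. Then $\|d\|_1\le K\epsilon<\omega$, so $x'=x^*+d$ is a strategy with support $\mathcal I$.

In $A'$, all columns of $\mathcal J$ have the same payoff against $x'$. Every other column exceeds this payoff by at least $\Delta_g-2K\epsilon-\epsilon>0$. Symmetrically, there is a strategy $y'$ with support $\mathcal J$ whose best-response rows in $A'$ are exactly $\mathcal I$.

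Thus $(x',y')$ is an equilibrium of $A'$. Equilibria of zero-sum games are interchangeable, so $(x,y')$ is one too. It follows that $x$ is supported in $\mathcal I$ and equalizes the columns of $\mathcal J$ in $A'$. Injectivity gives $x=x'$, and so $\|x-x^*\|_1\le K\epsilon$.

Theorem 5(b) now gives the stated bound. If $T\ge K/\delta$, this bound and (15) imply (1). If $2\le T<K/\delta$, then (1) follows from (15) and the trivial bound $R^N(A,T)\le2T$. ∎
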